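\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\Y}{\mathbb Y}
\newcommand{\D}{\mathbb D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}

\title{Energy-optimal predictive control of weakly damped port-Hamiltonian systems: A sharp threshold for averaged stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider model predictive control (MPC) without terminal constraints for discrete-time port-Hamiltonian systems whose optimal value may grow like $N^\alpha$ with the horizon $N$. We assume that the turnpike set, which need not be invariant, contains exactly one complete trajectory, an interior steady state, and that the linearization there has no zeros on the unit circle. Neither local controllability nor a stabilizable linearization is required. From the linearization we compute a condition number $\kappa\ge1$ of the undamped modes that are hidden from the port. If $\alpha\kappa<1$, the mean closed-loop cost and the mean square distance to the steady state are at most $N^{\alpha-1/\kappa+o(1)}$. This holds for the supplied-energy cost at zero reference and, under a shifted passivity condition, for the rotated cost at other references. The threshold is sharp. Whenever $0<\alpha<1$ and $\alpha\kappa>1$, there is an open-loop asymptotically stable system for which, at every long horizon, MPC drives certain arbitrarily small initial states to an equilibrium at distance at least one from the target. Moreover, averaged stability cannot be upgraded to practical asymptotic stability. For a stable planar polynomial system with bounded optimal values, the closed loop leaves a fixed ball infinitely often, for every $N\ge2$ and almost every initial state.
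\end{abstract}

\section{Introduction}\label{se:intro}
The energy balance of a port-Hamiltonian (pH) system splits the supplied energy into a stored part and a dissipated part \cite{SJ}. Optimal control problems that minimize the supplied energy are therefore dissipative, and under reachability conditions their solutions stay mostly near the set on which nothing is dissipated \cite{Schaller}. The difference and differential (DD) representation carries this property over to discrete time \cite{Sarkar}. It is natural to ask what remains of it when the problem is solved in a receding-horizon fashion.

This question was raised by Singh, Schaller, Faulwasser and Worthmann \cite{Singh}. Their turnpike set $\Y$, on which both the dissipation and the output error vanish, need not be control invariant. They accordingly allow the optimal value to grow sublinearly with the horizon, derive a weak turnpike property from this growth, and bound the time average of the closed-loop distance to $\Y$. The closed-loop bound, however, uses exact controllability between any two states near $\Y$. This assumption makes the optimal values bounded (Remark~\ref{re:bounded}), and the bound contains a term that does not decay with the horizon. Two questions remain. Does sublinear growth by itself give averaged stability for long horizons? And is the averaging necessary?

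The general theory of MPC without terminal conditions does not answer them. Practical asymptotic stability is known when the optimal values are bounded, uniformly in the horizon, by a continuous function that vanishes at the target, see \cite{Grimm} and \cite[Theorem 6.37]{GP}. Linear bounds give asymptotic stability \cite{Tuna,Gr09,GPSW,KZG}. For systems whose linearization is not stabilizable, quadratic costs can fail to give asymptotic stability \cite{MW}, and homogeneous costs have been proposed as a remedy \cite{CGW}. The closest result that admits unbounded values is \cite[Remark 2(ii)]{CGW}. It requires the optimal cost per unit time to lie below the smallest stage cost at the initial state, so that there is no overshoot. The standard results on economic MPC use controllability or continuity assumptions at the turnpike \cite{Gr13,MG,Schwenkel}. Other recent schemes with a supply-rate cost use a terminal equality constraint \cite{Pan} or a funnel cost \cite{KKB}.

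In this work we answer both questions when $\Y$ contains a single complete trajectory, which is a steady state, and the linearization there has no zeros on the unit circle. The answer involves two numbers. The first is the growth exponent $\alpha$ of the optimal value. The second is a condition number $\kappa\ge 1$ of the \emph{hidden modes}, that is, of the undamped modes of the linearization that the port does not see. Such modes can decay only through nonlinear effects.
\begin{enumerate}
\item[(i)] If $\alpha\kappa<1$, the mean closed-loop cost and the mean square error are at most $N^{\alpha-1/\kappa+o(1)}$ (Theorem~\ref{th:main}). For example, cubic damping suffices for every $\kappa$, and quintic damping suffices for $\kappa<2$.
\item[(ii)] For each $\alpha\in(0,1)$ and $\kappa>1/\alpha$ there is a system for which averaged stability fails at every long horizon (Theorem~\ref{th:sharp}). Thus the weak turnpike property alone is not enough, and the threshold in (i) is exact.
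\item[(iii)] For each $\kappa>1$ there is a planar polynomial system with $\alpha=0$ whose closed loop leaves a fixed ball infinitely often at every horizon $N\ge2$ (Theorem~\ref{th:burst}). Thus the averaged notion of \cite{Singh} cannot be replaced by a pointwise one.
\end{enumerate}
Statement (i) covers the supplied-energy cost at zero reference. At other references it covers the rotated cost analyzed in \cite{Singh}, under a shifted passivity condition (Proposition~\ref{pr:ph}). In (ii) and (iii) the supplied energy equals $\frac12u^2$ and the uncontrolled system is asymptotically stable. These examples therefore concern ordinary quadratic MPC as well. Beyond \cite{MW}, they show that quadratic costs can fail to give even practical stability, however long the horizon.

Section~\ref{se:prelim} sets up the problem. Section~\ref{se:main} defines $\kappa$ and proves (i). Section~\ref{se:ex} contains the two examples, and Section~\ref{se:concl} lists what is left open.

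\medskip\noindent{\bf Notation:} We write $[a:b]=[a,b]\cap\mathbb Z$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on the horizon or on the trajectory.

\section{Preliminaries and problem description}\label{se:prelim}
\emph{Difference and differential representation:} Let $H(x)=\frac12x^\top Qx$ with $Q$ positive definite, let $\X=\{x\in\R^{n_x}\mid H(x)\le H_{\max}\}$ with $H_{\max}>0$, and let $\U\subset\R^{n_u}$ be compact with $0\in\operatorname{int}\U$. Let $J(x)=-J(x)^\top$ and $R(x)=R(x)^\top\succeq0$ be continuous on $\X$, and put
\[
J_1(x)=I-\tfrac12(J(x)-R(x))Q,\qquad \cA(x)=J_1(x)^{-1}\bigl(I+\tfrac12(J(x)-R(x))Q\bigr).
\]
We use the model of \cite{Sarkar,Singh}, with several inputs allowed:
\begin{equation}\label{eq:ph}
x^+=f(x,u)=\cA(x)x+Bu,\qquad y=B^\top Q\cA(x)x+\tfrac12B^\top QBu .
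\end{equation}
With $\Theta(x)=R(x)^{1/2}QJ_1(x)^{-1}$, a direct computation gives, for all $\xi\in\R^{n_x}$,
\begin{equation}\label{eq:balance}
H(\cA(x)\xi)=H(\xi)-|\Theta(x)\xi|^2,\qquad H(x^+)-H(x)=u^\top y-|\Theta(x)x|^2 .
\end{equation}
A trajectory is \emph{admissible} if its states lie in $\X$ and its inputs lie in $\U$. By \eqref{eq:balance}, the input $u=0$ is always admissible.

\medskip
\emph{Problem description:} Given a matrix $C$ and a reference $y_{ref}$, the energy-optimal control problem is
\begin{equation}\label{eq:eocp}\tag{E-OCP}
\min\ \sum_{k=0}^{N-1}\bigl(u_k^\top y_k+|Cx_k-y_{ref}|^2\bigr)\quad\text{over admissible trajectories with }x_0=x .
\end{equation}
Its rotated stage cost is
\begin{equation}\label{eq:rot}
\ell(x,u)=|\Theta(x)x|^2+|Cx-y_{ref}|^2,
\end{equation}
and the turnpike set $\Y$ consists of the states in $\X$ at which $\ell$ vanishes. For a terminal cost $V_0\ge0$, consider
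\begin{equation}\label{eq:ocp}\tag{OCP}
V_N(x)=\min\Bigl\{\sum_{k=0}^{N-1}\ell(x_k,u_k)+V_0(x_N)\ \Bigm|\ \text{admissible trajectories with }x_0=x\Bigr\}.
\end{equation}
By \eqref{eq:balance}, the objectives of \eqref{eq:eocp} and of \eqref{eq:ocp} with $V_0=H$ differ by the constant $H(x)$. The choice $V_0=0$ gives the rotated problem, for which the closed-loop analysis of \cite{Singh} is carried out. The two choices have different minimizers in general.

Section~\ref{se:main} treats \eqref{eq:ocp} for arbitrary continuous $f$, $\ell\ge0$ and $V_0\ge0$, and for arbitrary compact $\X$ and $\U$ such that every $x\in\X$ has an admissible successor. Minimizers then exist. A \emph{closed-loop trajectory} $(x^{cl}_k,u^{cl}_k)_{k\ge0}$ with horizon $N$ is one in which each $u_k^{cl}$ is the first input of some minimizer for $V_N(x^{cl}_k)$.

\begin{definition}[Growth exponent]\label{de:alpha}
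Let $\beta(N)=\sup_{x\in\X}V_N(x)$. The growth exponent of \eqref{eq:ocp} is
\[
\alpha=\limsup_{N\to\infty}\frac{\log(1+\beta(N))}{\log N}\in[0,1].
\]
\end{definition}
It does not depend on $V_0$. If Assumptions 3.4 and 3.5 of \cite{Singh} hold with their cost bound $\beta_0(L)=O(L^{\alpha_0})$, where $\alpha_0\ge0$, then $\alpha\le\alpha_0$.

\begin{remark}[Exact controllability excludes growth]\label{re:bounded}
If $\beta(N)=o(N)$, there are arbitrarily long admissible trajectories with arbitrarily small total cost. A limit of these stays in $\Y$ forever. Assumptions 3.4 and 3.8 of \cite{Singh} allow every state to be steered onto this limit in a bounded number of steps, so $\beta$ is bounded. The closed-loop result \cite[Theorem 3.9]{Singh} therefore does not apply when the values actually grow.
\end{remark}

\section{Closed-loop averaged stability}\label{se:main}
We first state the assumptions and define the condition number $\kappa$. We then prove an upper and a lower estimate for the cost per step, whose constants have a ratio arbitrarily close to $\kappa$. Theorem~\ref{th:main} combines them.

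\begin{assumption}[Single complete trajectory]\label{as:target}
There is a steady state $(\bar x,\bar u)\in\operatorname{int}\X\times\operatorname{int}\U$ with $\ell(\bar x,\bar u)=0$. It is the only admissible trajectory $(x_k,u_k)_{k\in\mathbb Z}$ along which $\ell$ vanishes identically.
\end{assumption}
The set $\Y$ may be much larger than $\{\bar x\}$, and $\bar x$ need not be reachable in finite time.

\begin{assumption}[Local structure]\label{as:local}
There are matrices $A,B,E,D$, a positive definite matrix $Q$ and a function $W$ such that, as $(\xi,\omega)\to0$,
\begin{align*}
f(\bar x+\xi,\bar u+\omega)&=\bar x+A\xi+B\omega+o(|(\xi,\omega)|),& V_0(\bar x+\xi)&=O(|\xi|^2),\\
\ell(\bar x+\xi,\bar u+\omega)&=|E\xi+D\omega|^2+o(|(\xi,\omega)|^2),& W(\bar x+\xi)&=\tfrac12\xi^\top Q\xi+o(|\xi|^2),
\end{align*}
and $W(f(x,\bar u))\le W(x)$ for all $x$ near $\bar x$.
\end{assumption}
No strict decrease of $W$ is required. The pH structure provides this assumption.

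\begin{proposition}\label{pr:ph}
For \eqref{eq:ph} with the cost \eqref{eq:rot}, Assumption~\ref{as:local} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $y_{ref}=0$, $(\bar x,\bar u)=(0,0)$, and $V_0=H$ or $V_0=0$.
\item[(b)] $(\bar x,\bar u)$ is a steady state with $\bar x\in\Y\cap\operatorname{int}\X$, we have $\cA(x)\bar x=\cA(\bar x)\bar x$ for $x$ near $\bar x$, and $V_0=H(\cdot-\bar x)$ or $V_0=0$.
\end{enumerate}
In both cases $A=\cA(\bar x)$, $|E\xi|^2=|\Theta(\bar x)\xi|^2+|C\xi|^2$, $D=0$ and $W=H(\cdot-\bar x)$.
\end{proposition}
\begin{proof}
Case (a) is contained in (b). In case (b) we have $H(\cA(x)\bar x)=H(\cA(\bar x)\bar x)=H(\bar x)$, so $\Theta(x)\bar x=0$ by \eqref{eq:balance}. With $\xi=x-\bar x$ it follows that $f(x,u)-\bar x=\cA(x)\xi+B(u-\bar u)$ and $\ell(x,u)=|\Theta(x)\xi|^2+|C\xi|^2$. The claim follows from \eqref{eq:balance} and the continuity of $\cA$ and $\Theta$.
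\end{proof}

\begin{assumption}[No zeros on the unit circle]\label{as:zeros}
If $|\zeta|=1$ and complex vectors $\xi,\omega$ satisfy $\zeta\xi=A\xi+B\omega$ and $E\xi+D\omega=0$, then $(\xi,\omega)=0$.
\end{assumption}

Under these assumptions we choose coordinates in which $\bar x=0$, $\bar u=0$ and $Q=I$. Expanding $W(f(x,0))\le W(x)$ gives $\|A\|\le1$. For $|\zeta|=1$ define the space of hidden modes
\[
\cN_\zeta=\{\xi\in\mathbb C^{n_x}\mid A\xi=\zeta\xi,\ B^\top\xi=0\}.
\]
Since $A$ is a contraction, $A\xi=\zeta\xi$ is equivalent to $A^\top\xi=\bar\zeta\xi$ when $|\zeta|=1$. Hence the spaces $\cN_\zeta$ are mutually orthogonal. Let $\cN$ be their sum, and let $P_\zeta$ and $P$ be the orthogonal projections onto $\cN_\zeta$ and $\cN$. Then $P$ is real, $PA=AP$, $PB=0$, and $A$ is isometric on $\cN$. By the Hautus test, $(A,B)$ is stabilizable on $\cN^\perp$. We fix a real matrix $\Gamma$ with $\Gamma P=0$ such that $(A+B\Gamma)^k(I-P)\to0$ exponentially.

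\begin{definition}[Condition number of the hidden modes]\label{de:kappa}
If $\cN\ne\{0\}$, put
\begin{align*}
\overline c&=\max\{|E\xi|^2\mid |\zeta|=1,\ \xi\in\cN_\zeta,\ |\xi|=1\},\\
\underline c&=\inf\{|E\xi+D\omega|^2\mid |\zeta|=1,\ \zeta\xi=A\xi+B\omega,\ |P\xi|=1\}.
\end{align*}
If $\cN=\{0\}$, put $\overline c=\underline c=1$. We set $\kappa=\overline c/\underline c$.
\end{definition}
Assumption~\ref{as:zeros} and compactness give $\underline c>0$, and taking $\omega=0$ gives $\underline c\le\overline c$. So $1\le\kappa<\infty$. The number $\overline c$ is the cost per step of the most expensive hidden mode when it is left alone. The number $\underline c$ is the cost per step of the cheapest hidden mode when the input is used to cancel part of its effect on the cost.

\begin{lemma}[Upper estimate]\label{le:upper}
Let Assumptions~\ref{as:target}, \ref{as:local} and \ref{as:zeros} hold. For every $\eta>0$ there are $\delta,K_\eta>0$ such that
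\[
V_n(x)\le n\bigl(\overline c\,|Px|^2+\eta|x|^2\bigr)+K_\eta|x|^2\qquad\text{for all }n\ge0,\ |x|\le\delta .
\]
\end{lemma}
\begin{proof}
Fix $t\in(0,1)$. In this proof $K$ does not depend on $t$. From a small state $x$ we run a block of $m$ steps. If $|x-Px|\le t|x|$ (case 1), we apply $u_k=0$. Otherwise (case 2), we apply $u_k=\Gamma x_k$.

Consider first the linearized system with stage cost $|Ex+Du|^2$. Its state is $x_k=A^kPx+e_k$ with $e_k\perp\cN$. In case 1 we have $|e_k|\le t|x|$. In case 2, both $e_k$ and $u_k=\Gamma e_k$ decay exponentially. Cross terms between distinct eigenvalues have mean zero, so
\[
\lim_{m\to\infty}\frac1m\sum_{k=0}^{m-1}|EA^kPx|^2=\sum_\zeta|EP_\zeta x|^2\le\overline c\,|Px|^2,
\]
with uniform convergence on $|x|=1$. We can therefore fix $m=m(t)$ such that the block costs at most
\begin{equation}\label{eq:block}
m\bigl(\overline c\,|Px|^2+Kt|x|^2\bigr)
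\end{equation}
and such that $|e_m|^2\le\frac12t^2|x|^2$ in case 2. Then $|x_m|^2\le|Px|^2+t^2|x|^2$ in both cases, and $|x_m|^2\le(1-\frac12t^2)|x|^2$ in case 2.

As $m$ is fixed, passing to the nonlinear system changes the cost and $|x_m|^2$ by $o(|x|^2)$. So for small $x$ the block is admissible, its cost obeys \eqref{eq:block} with a larger $K$, and
\[
2W(x_m)\le|Px|^2+2t|x|^2,\qquad W(x_m)\le W(x).
\]
The last inequality follows from Assumption~\ref{as:local} in case 1 and from the strict decrease of the norm in case 2. It allows us to repeat the construction indefinitely without leaving a small neighborhood of $0$. Every later block starts at a state $x'$ with
\[
|x'|^2\le2(1+t)W(x')\le2(1+t)W(x_m)\le|Px|^2+5t|x|^2 .
\]
Its cost is at most $m(\overline c+Kt)|x'|^2$, which is again bounded by \eqref{eq:block} with a larger $K$. An incomplete last block and the terminal cost contribute at most a $t$-dependent multiple of $|x|^2$. It remains to choose $t$ with $Kt\le\eta$.
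\end{proof}

The matching lower estimate cannot hold on short intervals, because the system may have zero dynamics along which no cost accrues. The next lemma shows that only logarithmically many steps are lost. Its proof combines a frequency inequality with the standard device of localization by exponential weights.

\begin{lemma}[Lower estimate]\label{le:lower}
Let Assumptions~\ref{as:target}, \ref{as:local} and \ref{as:zeros} hold, and let $\eps\in(0,1)$. There are $\eta,K>0$ and $c_0\in(0,\frac12]$ such that, with
\[
\rho(x)=(1-\eps)\underline c\,|Px|^2+\eta|x|^2,
\]
every admissible trajectory $(x_k,u_k)_{k=0}^{L-1}$ with total cost $\Lambda=\sum_{k=0}^{L-1}\ell(x_k,u_k)$ has the following properties.
\begin{enumerate}
\item[(a)] $\sum_{k=0}^{L-1}|x_k|^2\le K(1+\Lambda)$.
\item[(b)] If $0<r\le\frac12$ and $\rho(x_k)\ge r$ for all $k\in[0:L-1]$, then $\Lambda\ge\min\{c_0,\ r(L-K\log\frac1r)\}$.
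\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Phi(\xi,\omega)=|E\xi+D\omega|^2-(1-\eps)\underline c\,|P\xi|^2$. If $|\zeta|=1$, $\zeta\xi=A\xi+B\omega$ and $(\xi,\omega)\ne0$, then $\Phi(\xi,\omega)\ge\eps|E\xi+D\omega|^2>0$. By compactness of the unit circle and the unit sphere, there are $\eta,K_1>0$ with
\[
\Phi(\xi,\omega)+K_1|\zeta\xi-A\xi-B\omega|^2\ge3\eta|(\xi,\omega)|^2\qquad\text{for all }\xi,\omega\text{ and }|\zeta|=1 .
\]
By Parseval's identity, every finitely supported sequence $(\xi_k,\omega_k)_{k\in\mathbb Z}$, with defects $d_k=\xi_{k+1}-A\xi_k-B\omega_k$, satisfies
\begin{equation}\label{eq:parseval}
\sum_k\rho(\xi_k)\le\sum_k\Bigl(|E\xi_k+D\omega_k|^2+K_1|d_k|^2-2\eta|(\xi_k,\omega_k)|^2\Bigr).
\end{equation}
Let $K_2=\|[A\ B]\|+2$, and choose $\sigma\in(0,1)$ with $K_1K_2^2\sigma^2\le\eta$. Choose $\delta>0$ such that, for $|(x,u)|\le\delta$,
\begin{equation}\label{eq:small}
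|f(x,u)-Ax-Bu|\le\sigma|(x,u)|,\qquad |Ex+Du|^2\le\ell(x,u)+\eta|(x,u)|^2 .
\end{equation}
There are $m\in\mathbb N$ and $c_0\in(0,\frac12]$ such that every admissible trajectory on $[k-m:k+m]$ with cost less than $c_0$ has $|(x_k,u_k)|\le\delta$. Otherwise a diagonal argument would give a nonzero trajectory on $\mathbb Z$ with zero cost, contrary to Assumption~\ref{as:target}.

(a) At most $2m+(2m+1)\Lambda/c_0$ indices have $|(x_k,u_k)|>\delta$. Apply \eqref{eq:parseval} to the trajectory extended by zero. Each of these indices, and each of the indices $-1$ and $L-1$, contributes a bounded amount to the right-hand side. By \eqref{eq:small}, every other index in $[0:L-1]$ contributes at most $\ell(x_k,u_k)$. Since $\rho(x)\ge\eta|x|^2$, this proves (a).

(b) We may assume $\Lambda<c_0$ and, after enlarging $K$, that $L>2m$. Then $|(x_k,u_k)|\le\delta$ on $\mathcal I=[m:L-1-m]$. For $k\in\mathcal I$ let $j_k$ be the distance from $k$ to the nearer endpoint of $\mathcal I$, and put
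\[
\chi_k=\min\{1,\sqrt r\,(1+\sigma)^{j_k}\},\qquad(\xi_k,\omega_k)=\chi_k(x_k,u_k).
\]
Extend this sequence by zero outside $\mathcal I$. If $k,k+1\in\mathcal I$, then $|\chi_{k+1}-\chi_k|\le\sigma\chi_k$, and therefore
\[
|d_k|=\bigl|(\chi_{k+1}-\chi_k)x_{k+1}+\chi_k(x_{k+1}-Ax_k-Bu_k)\bigr|\le K_2\sigma|(\xi_k,\omega_k)| .
\]
Such an index contributes at most $\chi_k^2\ell(x_k,u_k)$ to the right-hand side of \eqref{eq:parseval}. The indices $m-1$ and $L-1-m$ contribute at most $Kr$. Hence $r\sum_{k\in\mathcal I}\chi_k^2\le\Lambda+Kr$. Finally, $\chi_k=1$ for all but at most $K\log\frac1r$ indices in $[0:L-1]$.
\end{proof}

We can now prove the main result. As in \cite{Tuna,Gr09,GPSW}, we estimate the tail costs of an optimal trajectory multiplicatively. Under exponential controllability these costs grow exponentially with the remaining time. Here the two lemmas force growth at least like the power $1/\kappa$ of the remaining time, while $\beta$ permits at most the power $\alpha$.

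\begin{theorem}[Averaged stability below the threshold]\label{th:main}
Let Assumptions~\ref{as:target}, \ref{as:local} and \ref{as:zeros} hold, and suppose that $\alpha\kappa<1$. For every $\eps>0$ there is $N_0$ such that every closed-loop trajectory of \eqref{eq:ocp} with horizon $N\ge N_0$ and initial state in $\X$ satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{k=0}^{T-1}\Bigl(\ell(x^{cl}_k,u^{cl}_k)+|x^{cl}_k-\bar x|^2\Bigr)\le N^{\alpha-1/\kappa+\eps}+\frac{N^{\alpha+\eps}}T\qquad\text{for all }T\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\eps\in(0,\frac12)$, take $\rho$, $\eta$ and $c_0$ from Lemma~\ref{le:lower}, and put $\kappa_\eps=\kappa/(1-\eps)$. There is $n_0$ such that
\begin{equation}\label{eq:hold}
V_n(x)\le\kappa_\eps\,n\,\rho(x)\qquad\text{for all }x\in\X,\ n\ge n_0 .
\end{equation}
Near $0$ this follows from Lemma~\ref{le:upper} with $\eta/2$ in place of $\eta$. Away from $0$ it holds because $\alpha<1$, so that $\beta(n)=o(n)$.

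We claim that, for all large $N$,
\begin{equation}\label{eq:incr}
V_{N+1}(x)-V_N(x)\le N^{\alpha-1/\kappa+5\eps}\qquad\text{for all }x\in\X .
\end{equation}
All requirements on the size of $N$ below are uniform in $x$. Take an optimal trajectory $x^*$ for $V_N(x)$. Index it by the remaining time, $\xi_n=x^*_{N-n}$, and put $s_n=V_n(\xi_n)$. By the principle of optimality, $s_n-s_{n-1}\ge0$ is the stage cost paid at $\xi_n$. Let
\[
M=\lceil N^\eps\rceil,\qquad L=\lceil\log^2N\rceil,\qquad r=\min_{M<n\le2M}\rho(\xi_n).
\]
Follow $x^*$ up to a state $\xi_n$ at which this minimum is attained, and continue optimally for $n+1$ steps. By \eqref{eq:hold},
\begin{equation}\label{eq:insert}
V_{N+1}(x)-V_N(x)\le V_{n+1}(\xi_n)\le3\kappa_\eps Mr .
\end{equation}
If $r\le N^{-2}$, this proves \eqref{eq:incr}, because $\alpha-1/\kappa\ge-1$. So let $r>N^{-2}$. Apply Lemma~\ref{le:lower}(b) to the states $\xi_{2M},\dots,\xi_{M+1}$ at the level $\min\{r,c_0\}$. For large $N$ we obtain
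\begin{equation}\label{eq:start}
s_{2M}\ge\min\{r,c_0\}\ge\max\{cr,N^{-2}\},
\end{equation}
where we used that $\rho$ is bounded on $\X$.

Now let $2M\le n\le N-L$. For $j\in[n+1:n+L]$, inequality \eqref{eq:hold} gives
\[
\rho(\xi_j)\ge\frac{s_j}{\kappa_\eps j}\ge r_n:=\frac{s_n}{\kappa_\eps(n+L)} .
\]
For large $N$ we have $r_n\ge N^{-4}$ by \eqref{eq:start}. We also have $Lr_n\le L\beta(n)/n\le c_0$, because $n\ge N^\eps$ and $\alpha<1$. Lemma~\ref{le:lower}(b) therefore yields, for large $N$,
\[
s_{n+L}-s_n\ge r_n(L-K\log N)\ge\gamma\,\frac Ln\,s_n,\qquad\gamma=\frac{(1-\eps)^2}{\kappa}\in(0,1).
\]
Since $1+\gamma t\ge(1+t)^\gamma$ for $t\ge0$, we get $s_{n+L}/(n+L)^\gamma\ge s_n/n^\gamma$. Iterating from $n=2M$ gives
\[
\beta(N)\ge s_N\ge s_{2M}\Bigl(\frac{N-L}{2M}\Bigr)^{\gamma}.
\]
Together with \eqref{eq:insert} and \eqref{eq:start}, this shows $V_{N+1}(x)-V_N(x)\le KM^2\beta(N)N^{-\gamma}$. As $\gamma\ge1/\kappa-2\eps$, the claim \eqref{eq:incr} follows.

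Along the closed loop, \eqref{eq:incr} for the horizon $N-1$ gives
\[
\ell(x^{cl}_k,u^{cl}_k)=V_N(x^{cl}_k)-V_{N-1}(x^{cl}_{k+1})\le V_N(x^{cl}_k)-V_N(x^{cl}_{k+1})+KN^{\alpha-1/\kappa+5\eps}.
\]
The first $T$ steps therefore cost at most $\beta(N)+KTN^{\alpha-1/\kappa+5\eps}$. By Lemma~\ref{le:lower}(a), the sum in \eqref{eq:main} is at most $K(1+\beta(N)+TN^{\alpha-1/\kappa+5\eps})$. Replacing $\eps$ by $\eps/6$ and enlarging $N_0$ completes the proof.
\end{proof}

The exponent $\alpha$ can be bounded without solving an optimal control problem. We say that \eqref{eq:ph} has \emph{damping of order} $q\ge1$ if there are $m\in\mathbb N$ and $c>0$ such that every $x\in\X$ is the initial state of an admissible trajectory with
\[
H(x_k)\le H(x)\quad\text{for }k\in[1:m],\qquad H(x_m)\le H(x)-cH(x)^{q+1}.
\]
The order $q=1$ corresponds to cubic damping, and $q=2$ to quintic damping.

\begin{corollary}[Weak damping]\label{co:damping}
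Let \eqref{eq:ph} have damping of order $q$, let $y_{ref}=0$, and let Assumptions~\ref{as:target} and \ref{as:zeros} hold with $(\bar x,\bar u)=(0,0)$. Then $\alpha\le1-1/q$. In particular, the conclusion of Theorem~\ref{th:main} holds for \eqref{eq:eocp} if $q=1$, or if $q>1$ and $\kappa<q/(q-1)$.
\end{corollary}
\begin{proof}
Concatenating these trajectories gives $H(x_k)\le K(1+k)^{-1/q}$. Since $\ell\le KH$ on $\X$, we obtain $\beta(N)=O(\log N)$ for $q=1$ and $\beta(N)=O(N^{1-1/q})$ for $q>1$. Now apply Proposition~\ref{pr:ph}(a) and Theorem~\ref{th:main}.
\end{proof}

\begin{remark}[Other systems]
Theorem~\ref{th:main} does not use the form \eqref{eq:ph}. A non-quadratic Hamiltonian and a state-dependent input map are allowed whenever the three assumptions hold. For a positive definite quadratic stage cost centered at an interior steady state, Assumptions~\ref{as:target} and \ref{as:zeros} are automatic.
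\end{remark}

\section{Examples}\label{se:ex}
Example 1 shows that the average in \eqref{eq:main} cannot be removed, and Example 2 shows that the threshold cannot be raised. Both concern \eqref{eq:eocp} with $y_{ref}=0$ and a scalar input. The state is $x=(v,z)\in\R\times\R^d$, the constraint sets are $\X=\{|x|\le\varrho\}$ and $\U=[-\varrho,\varrho]$, and the dynamics is
\begin{equation}\label{eq:cascade}
v^+=u,\qquad z^+=\mu(x)\,\Omega(x)\,z .
\end{equation}
The scalar function $\mu$ depends on a small parameter $\lambda>0$.

\begin{lemma}[Port-Hamiltonian realization]\label{le:real}
Let $q\ge1$. Let $\Omega$ be an analytic matrix function on $\X$ with $\Omega(0)=I$ and $\|\Omega(x)\|\le1$ that never has the eigenvalue $-1$. Let $\mu$ be $C^2$ with $\mu(0)=1$ and
\[
\tfrac12\le\mu(0,z)\le1-c\lambda|z|^{2q},\qquad|\partial_v\mu(x)|\le K\lambda|x|^{2q-1}
\]
on $\X$, where $c$ and $K$ do not depend on $\lambda$. Then the following hold for small $\lambda$.
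\begin{enumerate}
\item[(a)] System \eqref{eq:cascade} has the form \eqref{eq:ph} with $Q=I$ and $y=u/2$. The maps $J$ and $R$ are $C^1$, and they are analytic if $\mu$ is.
\item[(b)] There is $c'>0$ with $|f(x,0)|^2\le(1-c'|x|^{2q})|x|^2$ on $\X$. So the system has damping of order $q$, and it is asymptotically stable on $\X$ for $u=0$.
\item[(c)] If $\ell_0(x)=\frac12v^2+|Cx|^2$ is positive definite, then Assumptions~\ref{as:target}, \ref{as:local} and \ref{as:zeros} hold at the origin, with $\overline c=\max_{|z|=1}\ell_0(0,z)$ and $\underline c=\min_{|z|=1,\,v\in\R}\ell_0(v,z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\mu_0=\mu(0,z)-\lambda v^2$ and $\mu_1=\lambda v+\int_0^1\partial_v\mu(tv,z)\,dt$, so that $\mu=\mu_0+v\mu_1$. Then \eqref{eq:cascade} reads $x^+=\cA(x)x+Bu$ with
\[
\cA(x)=\begin{bmatrix}0&0\\ \mu_1\Omega z&\mu_0\Omega\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.
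\]
For small $\lambda$ we have $0<\mu_0\le1-c\lambda(v^2+|z|^{2q})$ and $\mu_1^2|z|^2\le K\lambda^2(v^2+|z|^{2q})$ on $\X$. Hence
\[
\|\cA(x)\|^2\le\mu_0^2+\mu_1^2|z|^2\le1-c'|x|^{2q},
\]
which proves (b). The matrix $\cA+I$ is invertible. Define $J$ and $-R$ as the skew-symmetric and symmetric parts of $2(\cA-I)(\cA+I)^{-1}$. For $\xi'=(\cA+I)\xi$ we get $\xi'^\top R\xi'=2(|\xi|^2-|\cA\xi|^2)\ge0$. This choice of $J$ and $R$ reproduces $\cA$, and $B^\top\cA=0$ gives $y=u/2$. This proves (a).

By (b), the dissipation is positive for $x\ne0$, which gives Assumption~\ref{as:target}. Assumption~\ref{as:local} holds by Proposition~\ref{pr:ph}, with $A=\operatorname{diag}(0,I)$ and $|Ex|^2=\ell_0(x)$. Since $E$ and $B$ are injective, Assumption~\ref{as:zeros} holds. Finally $\cN=\cN_1=\{v=0\}$, which gives the formulas in (c).
\end{proof}

For these systems the stage cost of \eqref{eq:eocp} is $\frac12u^2+|Cx|^2$. The last optimal input is zero, and $u_k=v_{k+1}$. For $N\ge2$ and $n=N-1$, the problem therefore reduces to
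\begin{equation}\label{eq:red}
\min_{v_0,\dots,v_{n-1}}\ \sum_{k=0}^{n-1}\ell_0(x_k)\quad\text{s.t.}\quad x_k=(v_k,z_k)\in\X,\quad z_{k+1}=\mu(x_k)\Omega(x_k)z_k,
\end{equation}
with $z_0$ given. More precisely, for every $k\ge1$ the closed-loop value $v_k^{cl}$ is the first element of a minimizer of \eqref{eq:red} with $z_0=z^{cl}_k$.

\subsection{Example 1: Recurrent bursts below the threshold}
In this example the controller cancels part of the effect of a hidden mode on the output. Doing so slowly pumps energy into the mode, until a large correction becomes worthwhile.

\begin{theorem}[No pointwise stability]\label{th:burst}
For every $\kappa>1$ there is a planar single-input system \eqref{eq:ph}, with polynomial $f$, analytic $J$ and $R$, scalar output $Cx$ and $y_{ref}=0$, that has the following properties.
\begin{enumerate}
\item[(a)] Assumptions~\ref{as:target}, \ref{as:local} and \ref{as:zeros} hold at the origin, with condition number $\kappa$. The system is asymptotically stable on $\X$ for $u=0$. Every state can be steered to $0$ in a bounded number of steps, so $\beta$ is bounded and $\alpha=0$.
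\item[(b)] For every $N\ge2$ and every initial state in $\X$ outside three lines, every closed-loop trajectory of \eqref{eq:eocp} satisfies $|x_k^{cl}|>\frac14$ for infinitely many $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d=1$, $\varrho=1.1$, $\nu=0.01$ and $w=v-\nu z$. Take $\mu=(1+\lambda\nu^2z^2)(1-2\lambda w^2)$ and $\Omega=1-w^4$, that is,
\begin{equation}\label{eq:ex1}
v^+=u,\qquad z^+=z\,(1+\lambda\nu^2z^2)\,\phi(w^2),\qquad\phi(b)=(1-2\lambda b)(1-b^2).
\end{equation}
With $\gamma=\sqrt{(\kappa-1)/2}$ and $Cx=\gamma v-\frac{\kappa\nu}{2\gamma}z$, we get
\[
\ell_0=\tfrac\kappa2\,(w^2+\theta z^2),\qquad\theta=\frac{\nu^2}{\kappa-1}.
\]
On $\X$ we have $w^4<2$ and $\mu(0,z)\le1-\lambda\nu^2z^2$. So Lemma~\ref{le:real} applies with $q=1$, and $\overline c/\underline c=(\nu^2+\theta)/\theta=\kappa$. The input $u=0$ achieves $|z|\le\frac14$ in a bounded number of steps. After that, $w=1$ is admissible and sends $z$ to $0$. This proves (a).

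For (b), consider a minimizer of \eqref{eq:red} with $z_0\ne0$. Write $b_k=w_k^2$ and drop the factor $\kappa/2$ from the cost.

\emph{Step 1: $z_1\ne0$.} Otherwise $b_0=1$. Replace $w_0$ by $(1-t)w_0$ with small $t>0$. This decreases $|v_0|$, so it is admissible, and it saves $2t-t^2$. The new state is $z_1=O(t)$, and continuing with $v_k=0$ costs $O(t^2)$. This contradicts optimality.

\emph{Step 2: if $|z_0|\le\frac14$, then $w_0=0$ or $|v_0|>\frac14$.} Comparison with $w=(1,0,\dots,0)$ gives
\begin{equation}\label{eq:budget}
\sum_{k=0}^{n-1}b_k+\theta\sum_{k=1}^{n-1}z_k^2\le1 .
\end{equation}
In particular $0\le\phi(b_k)\le1$. For small $\lambda$, chosen independently of $n$, \eqref{eq:budget} also gives $\prod_{k=0}^{n-1}(1+2\lambda\nu^2z_k^2)\le1.2$. Hence $|z_k|\le0.3$ and $|v_k|\le1.003$, and no constraint is active.

Suppose that $b_0>0$. By Step 1 we have $b_0<1$. Keep $w_1,\dots,w_{n-1}$ fixed and vary $b_0$. If $z_k=0$, then $z_k$ stays zero under this variation. Otherwise
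\[
0<\frac{\partial\log|z_k|}{\partial\log|z_1|}\le\prod_{i=1}^{k-1}(1+2\lambda\nu^2z_i^2)\le2 .
\]
Stationarity in $b_0$ and \eqref{eq:budget} now give
\[
1\le\frac{|\phi'(b_0)|}{\phi(b_0)}\,4\theta\sum_{k=1}^{n-1}z_k^2\le4\Bigl(\frac{2\lambda}{1-2\lambda b_0}+\frac{2b_0}{1-b_0^2}\Bigr).
\]
For small $\lambda$ this forces $b_0>0.1$. Then $|v_0|\ge\sqrt{0.1}-\nu/4>\frac14$.

\emph{Step 3: the closed loop.} If the initial state has $z\ne0$ and $w\ne\pm1$, then $z_1^{cl}\ne0$. By Step 1, $z^{cl}_k\ne0$ for all $k$. Suppose that $|x_k^{cl}|\le\frac14$ for all large $k$. By Step 2, $z^{cl}_{k+1}=z^{cl}_k(1+\lambda\nu^2(z^{cl}_k)^2)$ for these $k$. So $|z_k^{cl}|\to\infty$, a contradiction.
\end{proof}

By Theorem~\ref{th:main}, the long-run fraction of times with $|x_k^{cl}|>\frac14$ tends to zero as $N\to\infty$. A longer horizon thus makes the bursts rare, but they continue to leave the same ball.

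\subsection{Example 2: A spurious equilibrium above the threshold}
This example has a cheap and an expensive hidden mode. The controller can keep the energy in the cheap mode, but then the energy grows. Switching the input off stops the growth and moves the energy into the expensive mode. Over the remaining horizon the growth multiplies the cost by at most about $1/\alpha$, whereas the transfer multiplies it by $\kappa$. For $\kappa>1/\alpha$ the controller accepts the growth. It then pays a fixed price at every step to keep the worst part of the growth beyond the horizon. A related waiting effect is known for periodic turnpikes \cite{MG}.

\begin{theorem}[Sharpness of the threshold]\label{th:sharp}
Let $\alpha\in(0,1)$ and $\kappa>1/\alpha$, and put $q=1/(1-\alpha)$. There is a single-input system \eqref{eq:ph} in $\R^3$, with an invertible matrix $C$ and $y_{ref}=0$, that has the following properties.
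\begin{enumerate}
\item[(a)] The maps $J$ and $R$ are $C^1$, and they are analytic if $q$ is an integer. The system has damping of order $q$ and is asymptotically stable on $\X$ for $u=0$. Assumptions~\ref{as:target}, \ref{as:local} and \ref{as:zeros} hold at the origin, with growth exponent $\alpha$ and condition number $\kappa$.
\item[(b)] For every large $N$ there are a state $x_N^\dagger$ with $|x_N^\dagger|\ge1$ and a sequence of initial states converging to $0$ such that every closed-loop trajectory of \eqref{eq:eocp} from these states reaches $x_N^\dagger$ in finitely many steps and stays there. At $x_N^\dagger$ the supplied energy is at least $\frac12$ per step.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the system.} Fix $\eta\in(0,\frac12)$ with $(1+2\eta)/\alpha<\kappa$. We then choose $\nu>0$ small, and finally $\lambda>0$ small. The constants $c,c_1,c_2,K$ below do not depend on $\lambda$. Let $d=2$, $\varrho=3$, $z=(p,s)$, $a=|z|^2$ and $w=v-\nu p$. Choose $C$ such that
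\[
|Cx|^2=\tfrac12(v-2\nu p)^2+(1-\nu^2)p^2+\kappa s^2,\qquad\text{that is,}\qquad\ell_0=w^2+p^2+\kappa s^2 .
\]
Let $\Omega(x)$ be the rotation by the angle $\varphi(x)$, and let $\mu=(1-\lambda G)^{-1/(2q)}$, where $G(0)=0$ and
\begin{align*}
\varphi&=\nu p\,\bigl(s+w^2(1-w)^2\bigr),\\
G&=a^q(1-w^2)+(1+\eta)(1-w)^2(a+w^2)^{q-2}\Bigl(\frac{w^2}{\nu^2}+s^2\Bigr)\Bigl(\frac{v^2}{\nu^4}-a\Bigr).
\end{align*}
The product of the last three factors is smooth for $x\ne0$ and homogeneous of degree $2q>2$. So $G$ is $C^2$ and $|\partial_vG|\le K|x|^{2q-1}$. If $q$ is an integer, $G$ is a polynomial.

For $z\ne0$ put $g=G/a^q$ and $\tau=1/(\lambda a^q)$. Then
\begin{equation}\label{eq:clock}
\tau^+=\tau-g,\qquad a=h(\tau):=(\lambda\tau)^{-1/q}.
\end{equation}
Let $\D=\{x\in\X\mid|v|<\nu^2|z|\}$. Outside $\D$ the second term of $G$ is nonnegative. On $\D$ we have $|w|\le2\nu|z|$ and $w^2/\nu^2+s^2\le(1+\nu)^2a$. For $v=0$ we have $w^2/\nu^2+s^2=a$. Consequently, for small $\nu$,
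\begin{equation}\label{eq:g}
g\ge1-w^2\ \text{ outside }\D,\qquad g\ge-2\eta\ \text{ on }\D,\qquad g\le-\eta/2\ \text{ for }v=0 .
\end{equation}
Also $|\varphi|\le1$ on $\X$ and $1+\nu^2\le\kappa$ for small $\nu$. Hence Lemma~\ref{le:real} applies, with $\overline c=\kappa$ and $\underline c=1$. By Corollary~\ref{co:damping}, the growth exponent is at most $1-1/q=\alpha$.

Write $z=|z|(\cos\psi,\sin\psi)$ and suppose that $\psi\in[0,\frac\pi2]$. For small $\nu$ we have $0\le\varphi\le\cos\psi\le\frac\pi2-\psi$. Moreover $\varphi\ge\nu ps\ge\nu p^2\psi$, because $\sin\psi\ge\psi\cos\psi$. Thus $\psi^+=\psi+\varphi$ satisfies
\begin{equation}\label{eq:angle}
\psi\,(1+\nu p^2)\le\psi^+\le\tfrac\pi2 .
\end{equation}
If in addition $x\in\D$, then either $s\ge|z|/2$, or $p\ge\frac{\sqrt3}2|z|$ and $w\le-\nu|z|/2$. In both cases
\begin{equation}\label{eq:visit}
\psi^+\ge c\,a^{3/2},\qquad w^2+(\kappa-1)s^2\ge c_1a .
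\end{equation}

\emph{Step 2: a convex comparison problem.} The function $h$ is decreasing and strictly convex. For $n\ge2$ define $\tau^\dagger>n-2$ by
\[
\sum_{i=0}^{n-2}|h'(\tau^\dagger-i)|=1 .
\]
Comparison with an integral gives $h(\tau^\dagger-n+2)\le1+h(n-1)$. From now on let $n$ be so large that $h(n-1)\le1$. Then $\tau^\dagger-n+2\ge2^{-q}/\lambda$. The opposite integral comparison gives $h(\tau^\dagger-n+1)\ge1$. For small $\lambda$ we conclude that
\begin{equation}\label{eq:taudag}
n\le\tau^\dagger\le n+1/\lambda,\qquad h(\tau^\dagger-n+1)\le3 .
\end{equation}
Let $\tau_0\in\{\tau^\dagger,\tau^\dagger+1,\tau^\dagger+2,\dots\}$. For $b\in[0,\infty)^n$ put
\[
\hat\tau_k=\tau_0-k+\sum_{i=0}^{k-1}b_i,\qquad\hat\cJ(b)=\sum_{k=0}^{n-1}\bigl(b_k+h(\hat\tau_k)\bigr).
\]
By \eqref{eq:taudag}, $h(\hat\tau_k)\le3$ for all $b$ and all $k\le n-1$. The function $\hat\cJ$ is convex, and $\partial\hat\cJ/\partial b_i=1-\sum_{k=i+1}^{n-1}|h'(\hat\tau_k)|$. Let
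\[
b^*=(1,0,\dots,0)\ \text{ if }\tau_0=\tau^\dagger,\qquad b^*=0\ \text{ otherwise}.
\]
At $b^*$ all partial derivatives are nonnegative, and the one with respect to $b_0$ vanishes if $b_0^*=1$. So $b^*$ minimizes $\hat\cJ$. Since $h(\hat\tau_1)$ is strictly convex in $b_0$, every minimizer has $b_0=b_0^*$.

Now consider \eqref{eq:red} with $z_0=(\sqrt{h(\tau_0)},0)$. If $s=0$ and $w\in\{0,1\}$, then $\varphi=0$ and $g=1-w^2$. The choice $w_k=b_k^*$ therefore gives $s_k=0$ and $\tau_k=\hat\tau_k$. It is admissible because $a_k\le3$, and it costs exactly $\hat\cJ(b^*)$.

Take an arbitrary admissible trajectory from $z_0$, with cost $\cJ$. By \eqref{eq:angle}, its angles stay in $[0,\frac\pi2]$. Put $b_k=w_k^2$ if $x_k\notin\D$, and $b_k=0$ otherwise. Let $M_k$ be the number of visits to $\D$ before time $k$. By \eqref{eq:clock} and \eqref{eq:g},
\begin{equation}\label{eq:compare}
\tau_k\le\hat\tau_k+(1+2\eta)M_k,\qquad\cJ=\sum_{k=0}^{n-1}(b_k+a_k+e_k),
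\end{equation}
where $e_k=w_k^2-b_k+(\kappa-1)s_k^2\ge0$. In particular, $\cJ\ge\hat\cJ(b)$ if the trajectory avoids $\D$.

\emph{Step 3: a trajectory that visits $\D$ has $\cJ>\hat\cJ(b^*)$.} Let $j$ be the time of the first visit, and let $M=M_n\ge1$. Put
\[
L=n-j,\qquad T=\hat\tau_j\ge L,\qquad h_0=h(T)\le3,\qquad\sigma_i=\sum_{k=j}^{j+i-1}b_k .
\]
For $k<j$ we have $a_k\ge h(\hat\tau_k)$. Suppose first that $\sigma_L>3L$, and let $b'$ arise from $b$ by setting the entries with $k\ge j$ to zero. The last $L$ terms of $\hat\cJ(b')$ sum to at most $3L$, so $\cJ>\hat\cJ(b')\ge\hat\cJ(b^*)$.

We may thus assume that $\sigma_L\le3L$. For $i\in[0:L-1]$ we have $\hat\tau_{j+i}=T-i+\sigma_i$ and $M_{j+i}\le i$. So \eqref{eq:compare} gives
\begin{equation}\label{eq:level}
\tau_{j+i}\le\bar\tau_i:=T+2\eta i+\sigma_i\le5T,\qquad a_{j+i}\ge h(\bar\tau_i)\ge h_0/5 .
\end{equation}
We have $\cJ-\hat\cJ(b)\ge\Delta$, where
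\[
\Delta=\sum_{k=j}^{n-1}\bigl(a_k+e_k-h(\hat\tau_k)\bigr).
\]
It suffices to show that $\Delta>0$. Let $c_2=\min\{\frac12,c_1/50\}$.

\emph{Case $L\le c_2T$.} For $k\in[j:n-1]$ we have $\hat\tau_k\ge T/2$, and hence $|h'(\hat\tau_k)|\le4h_0/T$. By \eqref{eq:compare} and convexity, $h(\hat\tau_k)-a_k\le8Mh_0/T$. By \eqref{eq:visit} and \eqref{eq:level}, each of the $M$ visits has $e_k\ge c_1h_0/5$. Therefore $\Delta\ge Mh_0(c_1/5-8c_2)>0$.

\emph{Case $L>c_2T$.} By \eqref{eq:visit} and \eqref{eq:level}, $\psi_{j+1}\ge c\,h_0^{3/2}$. Taking logarithms in \eqref{eq:angle} and summing gives
\begin{equation}\label{eq:transfer}
\sum_{k=j}^{n-1}p_k^2\le9+\frac2\nu\log\frac{\pi}{2\psi_{j+1}}\le K\log\frac4{h_0}.
\end{equation}
Since $T+\sigma_i\ge L$, we also have
\[
h(\hat\tau_{j+i})=h(\bar\tau_i)\Bigl(\frac{T+\sigma_i+2\eta i}{T+\sigma_i-i}\Bigr)^{1/q}\le(1+2\eta)\,h(\bar\tau_i)\Bigl(1-\frac iL\Bigr)^{-1/q}.
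\]
The factor $h(\bar\tau_i)$ decreases in $i$. The last factor increases in $i$, and its mean over $i\in[0:L-1]$ is at most $\int_0^1(1-t)^{-1/q}\,dt=1/\alpha$. Chebyshev's sum inequality yields
\[
\sum_{i=0}^{L-1}h(\hat\tau_{j+i})\le\frac{1+2\eta}\alpha\sum_{i=0}^{L-1}h(\bar\tau_i).
\]
Moreover $a_k+e_k\ge\kappa a_k-(\kappa-1)p_k^2$. With \eqref{eq:level} and \eqref{eq:transfer} we obtain
\[
\Delta\ge\Bigl(\kappa-\frac{1+2\eta}\alpha\Bigr)\frac{Lh_0}5-K\log\frac4{h_0}\ge\frac c\lambda\,h_0^{1-q}-K\log\frac4{h_0},
\]
where we used $L>c_2T=c_2h_0^{-q}/\lambda$. As $q>1$, the function $t^{q-1}\log(4/t)$ is bounded on $(0,3]$. So $\Delta>0$ once $\lambda$ is small, independently of $n$ and $\tau_0$.

\emph{Step 4: the closed loop.} By Steps 2 and 3, the optimal value of \eqref{eq:red} is $\hat\cJ(b^*)$, and every minimizer avoids $\D$ and has $w_0^2=b_0^*$. For $w_0=-1$ the second term of $G$ is positive, so $a_1>h(\hat\tau_1)$ and $\cJ>\hat\cJ(b)$. Hence every minimizer has $w_0=b_0^*$.

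Start the closed loop at $(\nu p,p,0)$ with $p=\sqrt{h(\tau^\dagger+i)}$ and $i\ge1$. These states tend to $0$ as $i\to\infty$. The closed loop keeps $s=0$ and $w=0$ while $\tau$ decreases by one per step. When $\tau=\tau^\dagger$ it has $w=1$, so that $g=0$ and $\varphi=0$. It therefore stays at
\[
x_N^\dagger=(1+\nu p^\dagger,\ p^\dagger,\ 0),\qquad p^\dagger=\sqrt{h(\tau^\dagger)},
\]
where $uy=\frac12(1+\nu p^\dagger)^2\ge\frac12$. This proves (b).

Finally, by \eqref{eq:taudag}, $\beta(N)\ge V_N(x_N^\dagger)\ge n\,h(\tau^\dagger)\ge n(\lambda n+1)^{-1/q}$. So the growth exponent equals $\alpha$, which completes (a).
\end{proof}

\section{Conclusion}\label{se:concl}
For the class of problems considered here, a sublinear bound on the optimal value guarantees averaged closed-loop stability if its exponent lies below $1/\kappa$, a number computed from the linearization. Above this value, energy-optimal MPC can keep a stable system away from rest at every long horizon. Below it, the closed loop can still leave a fixed neighborhood infinitely often.

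The threshold is sharp for the class and is not a necessary condition for each individual system. We have not settled the borderline case $\alpha\kappa=1$, nor whether the rate in \eqref{eq:main} is optimal. Theorem~\ref{th:main} also does not cover turnpike sets with several complete trajectories, or the unrotated problem \eqref{eq:eocp} with $\bar x\ne0$, whose terminal cost $H$ has a nonzero gradient at $\bar x$.

\end{document}
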